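\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\sdp}{sdp}
\DeclareMathOperator{\nnz}{nnz}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Optimal Randomized Solvers for the Max-Cut and Grothendieck Semidefinite Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Maximizing a linear function $\ip{C}{X}$ over $n\times n$ correlation matrices is the semidefinite program (SDP) behind Max-Cut, cut-norm approximation, correlation clustering and community detection. It can be solved in nearly linear time, but the best known bound grows as $\epsilon^{-7/2}$ in the accuracy $\epsilon$, and the right exponent has remained unknown. We show that for algorithms based on matrix-vector products it is $3/2$. Our solver returns an exactly feasible solution and a dual certificate after $\tilde O(\epsilon^{-3/2})$ products with $C$, and hence runs in time $\tilde O((n+\nnz(C))\epsilon^{-3/2})$. The error is relative when $C$ is positive semidefinite or bipartite. For every other $C$ it is at most the additive error allowed in earlier work. The solver applies a polynomial of degree $\tilde O(\epsilon^{-1/2})$ to only $\tilde O(\epsilon^{-1})$ Gaussian vectors over its whole run. So few vectors suffice because the dual feasible set is closed under geometric means, which allows a strongly convex regularizer of constant weight. We also prove that the two costs multiply: every adaptive randomized algorithm needs $\Omega(\epsilon^{-3/2})$ products to find a solution, already for a shifted Gaussian matrix of dimension polynomial in $1/\epsilon$.
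\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{he} semidefinite program with unit diagonal, made famous by Goemans and Williamson \cite{gw}, is the standard convex relaxation of quadratic optimization over binary labels. Besides Max-Cut, it gives approximation algorithms for positive semidefinite (PSD) quadratic forms \cite{nesterov}, the cut norm \cite{an} and correlation clustering \cite{cw}. In statistical learning it is a basic estimator for community detection and synchronization \cite{gv,ms,mmmo}. Instances in these applications are far too large for interior point methods, and their cost matrix is often best accessed by multiplying it with vectors.

Solvers for this regime have a long history. The methods of Klein and Lu \cite{kl} and of Arora, Hazan and Kale \cite{ahk} exceed the input size by a factor polynomial in the dimension $n$. Arora and Kale \cite{ak} reached nearly linear time for Max-Cut on regular graphs by sketching the matrix multiplicative weights update. Lee and Padmanabhan \cite{lp} handled every cost matrix $C$, with additive error $\epsilon\sum_{ij}|C_{ij}|$ in time $\tilde O(\nnz(C)\epsilon^{-7/2})$. The box-spectraplex solver of Jambulapati and Tian \cite{jt} has the same exponent, and we know of no better bound. General trace-bounded solvers achieve $\epsilon^{-5/2}$ \cite{cdst}, but they may violate each constraint by $\epsilon$ times the trace. Here each diagonal entry is a $1/n$ fraction of the trace, so applying them directly loses powers of $n$.

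This leaves open the true cost of accuracy. Matrix-vector complexities have recently been determined for deterministic solvers of zero-sum games \cite{kos} and for low-rank approximation \cite{zhang}, but neither result covers this SDP. On the algorithmic side, the obstacle is sampling noise. One Gaussian vector estimates the diagonal of a matrix exponential only to constant relative error, and standard analyses spend at least $\epsilon^{-2}$ vectors to average that error away. For lower bounds, the obstacle is that the constraints single out a basis. Algorithms can exploit it through entrywise nonlinear operations, so it is not enough to rule out Krylov methods.

We overcome both obstacles. The dual objective is linear, yet moving along geometric means gains a quadratic term over moving along straight lines. This gain pays for a strongly convex regularizer, under which the noise from $T$ samples costs $\tilde O(1/T)$ instead of $1/\sqrt T$. For the lower bound, we encode the transcript of an arbitrary algorithm as a nilpotent contraction and count its nearly fixed directions. The contributions are the following.
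\begin{itemize}
\item We solve the SDP with $\tilde O(\epsilon^{-3/2})$ matrix-vector products and $O(n)$ further operations per product. Up to logarithms, this improves the running time of \cite{lp} by a factor $\epsilon^{-2}$.
\item We strengthen the error guarantee at the same time. The error is relative for the Max-Cut, PSD and Grothendieck relaxations, with no width or degree parameter.
\item We prove an $\Omega(\epsilon^{-3/2})$ lower bound against all adaptive randomized algorithms. This determines the matrix-vector complexity of the problem up to logarithmic factors.
\end{itemize}

\section{Preliminaries}
We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_*$ for the nuclear norm and $\nnz(\cdot)$ for the number of nonzero entries. Products, quotients and powers of vectors are entrywise, and a scalar added to a vector is added to each entry. The notation $\tilde O$ hides powers of $\log(n/\epsilon)$. We assume $n\ge2$ and exact arithmetic.

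\begin{definition}
For a symmetric $C\in\R^{n\times n}$, let
\begin{equation}\label{eq:sdp}
\sdp(C)=\max\{\ip{C}{X}: X\succeq0,\ X_{ii}=1\text{ for all }i\}
=\min\Big\{\sum_i y_i:\Diag(y)\succeq C\Big\}.
\end{equation}
We call $X$ \emph{feasible} and $y$ \emph{dual feasible} if they satisfy the respective constraints.
\end{definition}
Both programs are strictly feasible, so the two values agree and are attained. A feasible matrix can be written as $VV^\top$, where $V$ has unit rows. A \emph{query} is one product $v\mapsto Cv$, and $v$ may depend on all earlier answers. We measure errors on the following scale.

\begin{definition}
Let
\[
\Gamma(C)=\min\Big\{\sum_i d_i:-\Diag(d)\preceq C\preceq\Diag(d)\Big\}.
\]
The matrix $C$ is \emph{balanced} if $\Diag(y)\succeq C$ implies $\Diag(y)\succeq-C$.
\end{definition}
The choices $d_i=\|C\|$ and $d_i=\sum_j|C_{ij}|$ show that
\begin{equation}\label{eq:gamma}
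\Gamma(C)\le\min\Big\{n\|C\|,\ \sum_{i,j}|C_{ij}|\Big\}.
\end{equation}
Every PSD matrix is balanced. So is every bipartite matrix $\left(\begin{smallmatrix}0&B\\B^\top&0\end{smallmatrix}\right)$, as conjugation by $\Diag(I,-I)$ shows. For balanced $C$, dual feasible vectors are nonnegative, and $\sdp(C)=\Gamma(C)\ge\|C\|$.

\section{Approximation Algorithms}
We first treat a balanced $C\ne0$. The solver works in stages of $T\ge2$ rounds, and each stage improves a dual feasible vector $d$. With a positive such vector we associate
\[
\sigma=\sum_i d_i,\qquad p=d/\sigma,\qquad A=\Diag(d)^{-1/2}\,C\,\Diag(d)^{-1/2}.
\]
Since $C$ is balanced, $\|A\|\le1$. We call $d$ \emph{admissible} if it is dual feasible and $p_i\ge1/(11nT)$ for all $i$. The starting point is that an admissible vector can be improved by a bounded relative change, even if that change is charged a quadratic penalty.

\begin{proposition}\label{prop:mean}
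Let $C$ be balanced, let $d$ be admissible, and put $\theta=1/\log_2(11nT)$. There is $h^\circ\in[-1,1]^n$ such that $d(1+h^\circ)$ is dual feasible and
\[
\sum_i d_i\Big(1+h_i^\circ+\tfrac12(h_i^\circ)^2\Big)\le(1-\theta)\sigma+\theta\sdp(C).
\]
\end{proposition}
Thus a proximal step \cite{rock} with a constant weight removes a $\theta$ fraction of the dual gap. It remains to carry out such a step from noisy diagonal estimates.

\subsection{Stochastic Refinement Approach}
Algorithm~\ref{alg:stage} runs two online learners against each other. The matrix learner uses unnormalized matrix multiplicative weights \cite{trw,ak}. The diagonal learner uses gradient descent for strongly convex losses \cite{hak}. As in \cite{cdst,lindsey}, the matrix exponential is seen only through a few Gaussian vectors per round. We replace it by a polynomial $f_m$ of degree $m$ with
\begin{equation}\label{eq:poly}
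|f_m(x)^2-e^{-2x}|\le1/T\qquad\text{for all }x\in[-\tfrac12\log(nT),\,T].
\end{equation}
Chebyshev interpolation provides one with $m=O(\sqrt{T\log(nT)})$, as shown in the Appendix. Applying $f_m$ to a vector then takes $m$ queries.

The noise in a diagonal estimate is proportional to the diagonal entry, which can be much larger than its target $p_i$. The algorithm therefore flags such coordinates, hides them from the diagonal learner, and charges the matrix learner a fixed penalty on them. Large coordinates are also treated separately in \cite{ak,alo}. Here the penalty pays both for the hidden mass and for its own contribution to the dual objective.

\begin{algorithm}[ht]
\caption{One refinement stage}\label{alg:stage}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Balanced $C$, admissible $d$, number of rounds $T$, number of test vectors $s$.
\STATE \textbf{Output:} A vector $d'$ and a matrix $V\in\R^{n\times T}$ with unit rows.
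\STATE Set $\eta=10^{-3}$, $\tau=\log(n(T+1))/(\eta T)$ and $h_1=c_1=0\in\R^n$.
\FOR{$t=1,\dots,T$}
\STATE Define, without forming them, $M_t=\frac\eta2\big((t-1)(I-A)+\Diag(c_t)\big)$ and $F_t=n^{-1/2}f_m(M_t)$.
\STATE Draw independent $g_{t,0},\dots,g_{t,s}\sim N(0,I_n)$ and compute $\hat r_t=\frac1s\sum_{j=1}^s(F_tg_{t,j})^2$.
\STATE Set $b_{t,i}=1$ if $\hat r_{t,i}>12p_i$, and $b_{t,i}=0$ otherwise.
\STATE Compute $u_t=F_tg_{t,0}$, $\ w_t=(1-b_t)u_t$ and $\xi_t=w_t^2/p$.
\STATE Set $c_{t+1}=c_t+h_t+6b_t$.
\STATE Obtain $h_{t+1}$ by clipping each entry of $h_t-\frac4t(1-\xi_t+h_t/2)$ to $[-2,2]$.
\ENDFOR
\STATE Let $V$ be $[w_1,\dots,w_T]$ with rows scaled to unit length. A zero row becomes $(1,0,\dots,0)$.
\STATE \textbf{Return:} $d'=d\,(1+\tau+c_{T+1}/T)+\sigma/(nT)$ and $V$.
\end{algorithmic}
\end{algorithm}

Let $r_t$ be the diagonal of $F_t^2$. For the analysis, we define the \emph{corrected run} as the run in which any $\hat r_{t,i}\notin[r_{t,i}/2,\,2r_{t,i}]$ is replaced by $r_{t,i}$.

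\begin{theorem}\label{th:stage}
Let $C$ be balanced, let $d$ be admissible, and suppose that $\tau\le1$. Algorithm~\ref{alg:stage} agrees with its corrected run with probability at least $1-2nTe^{-s/16}$. The corrected run always returns an admissible $d'$, and $\sigma'=\sum_id_i'$ satisfies
\[
\E[\sigma'-\sdp(C)]\le\Psi,\qquad \E[\sigma'-\ip{C}{VV^\top}]\le24\Psi,
\]
where $\Psi=(1-\theta)(\sigma-\sdp(C))+\kappa\sigma$ and $\kappa=c_0\log(nT)/T$ for an absolute constant $c_0$.
\end{theorem}
\begin{remark}
No diagonal entry is ever estimated to better than a constant factor, yet the error term $\kappa$ is $\tilde O(1/T)$. The vectors that drive the diagonal learner also form the columns of the solution, so no separate rank reduction is needed.
\end{remark}

\subsection{Balanced Cost Matrices}
Repeating the stage from a crude starting point gives Algorithm~\ref{alg:main}.

\begin{algorithm}[ht]
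\caption{Solver for balanced cost matrices}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Balanced $C\ne0$, number of stages $K$, parameters $T$ and $s$.
\STATE \textbf{Output:} A dual vector $y$ and a matrix $V$ with unit rows.
\STATE Draw $g\sim N(0,I_n)$ and set every entry of $d$ to $100\|Cg\|$.
\STATE Repeat $K$ times: run Algorithm~\ref{alg:stage} on $d$ and replace $d$ by $d'$.
\STATE \textbf{Return:} $y=d$ and the matrix $V$ of the last stage.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:main}
Let $\epsilon\in(0,1/2]$. There are parameters
\[
T=O\big(\epsilon^{-1}\log^2(n/\epsilon)\big),\qquad K=O\big(\log^2(n/\epsilon)\big),\qquad s=O\big(\log(n/\epsilon)\big)
\]
such that for every balanced $C\ne0$, with probability at least $0.9$, Algorithm~\ref{alg:main} returns a dual feasible $y$ and a feasible $VV^\top$ with
\[
\sum_iy_i-\ip{C}{VV^\top}\le\epsilon\cdot\sdp(C).
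\]
It makes $O(\epsilon^{-3/2}\log^{13/2}(n/\epsilon))$ queries and $O(n)$ further operations per query.
\end{theorem}
\begin{remark}
In particular $\ip{C}{VV^\top}\ge(1-\epsilon)\sdp(C)$. The matrix $VV^\top$ is feasible in every run, and its value can be computed with $T$ queries. The best of $O(\log(1/\delta))$ runs therefore has this accuracy with probability $1-\delta$. The case $C=0$ is trivial and is detected by the first query almost surely.
\end{remark}

\subsection{General Cost Matrices}
Adding a diagonal matrix to $C$ changes the objective by a constant. One call to Algorithm~\ref{alg:main} at constant accuracy finds a diagonal shift of small trace that makes $C$ PSD, and a second call solves the shifted problem.

\begin{theorem}\label{th:general}
For every symmetric $C$ and $\epsilon\in(0,1/2]$, within the query and operation bounds of Theorem~\ref{th:main} and with probability at least $0.8$, one can compute a dual feasible $y$ and a feasible $VV^\top$ of rank $\tilde O(1/\epsilon)$ with
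\[
\sum_iy_i-\ip{C}{VV^\top}\le\epsilon\cdot\Gamma(C).
\]
For an explicitly given $C$, the running time is $\tilde O((n+\nnz(C))\epsilon^{-3/2})$.
\end{theorem}
\begin{remark}
By (\ref{eq:gamma}), this implies the error guarantee of \cite{lp}. The variant with constraints $X_{ii}\le1$ is also covered. The midpoints of pairs of unit vectors fill the unit ball, so that variant equals (\ref{eq:sdp}) with cost $\frac14\left(\begin{smallmatrix}C&C\\C&C\end{smallmatrix}\right)$, which has the same sum of absolute entries as $C$.
\end{remark}

\subsection{Connection with the Burer--Monteiro Method}
A popular alternative is to optimize directly over factors $V\in\R^{n\times k}$ \cite{bm}. For PSD costs, the worst-case relative loss from restricting to rank $k$ is $\Theta(1/k)$ in high dimension \cite{bov}, so the rank of our output is optimal up to logarithms. Mei et al.\ \cite{mmmo} showed that even local maxima lose only $O(1/k)$, although their iteration bound grows with $n$. One gradient step at rank $k$ costs $k$ queries. Our entire algorithm thus costs as much as $\tilde O(\epsilon^{-1/2})$ gradient steps at rank $1/\epsilon$. By the next section, no choice of rank, step size or momentum can do substantially better.

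\section{Lower Bounds}
The cost of Algorithm~\ref{alg:main} is the product of $\tilde O(1/\epsilon)$ random vectors and a degree of $\tilde O(\epsilon^{-1/2})$. One might hope to share work between the vectors, or to create new ones cheaply by entrywise operations. We now show that this cannot lower the exponent.

Let $W$ be drawn from the Gaussian orthogonal ensemble (GOE). That is, $W$ is symmetric with independent centered Gaussian entries on and above the diagonal, of variance $2/n$ and $1/n$ respectively.

\begin{theorem}\label{th:lower}
There are absolute constants $c,\epsilon_0>0$ such that the following holds for $0<\epsilon\le\epsilon_0$ and $n\ge\epsilon^{-30}$. Let $C=W+3I$. Any adaptive randomized algorithm that makes at most $c\epsilon^{-3/2}$ queries outputs a feasible $X$ with
\[
\ip{C}{X}\ge(1-\epsilon)\sdp(C)
\]
with probability at most $1/4$. Consequently, reaching this accuracy with probability $2/3$ on every PSD matrix requires $\Omega(\epsilon^{-3/2})$ queries.
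\end{theorem}
\begin{remark}
The output may have any rank, and computation between queries is unrestricted. Since $n$ can be polynomial in $1/\epsilon$, Theorems~\ref{th:main} and~\ref{th:lower} match up to powers of $\log(1/\epsilon)$. The theorem concerns finding a solution through matrix-vector products. It does not bound the cost of estimating only the value, or of algorithms that inspect the entries of a sparse graph.
\end{remark}

Lower bounds of the form ``rank times degree'' are known for principal component analysis \cite{ser} and low-rank approximation \cite{zhang}, where the rank is part of the input. Here the rank has to be forced by the constraints. We show that the rows of any nearly optimal factor are close to linear images of Gaussian vectors. Their norms can then be nearly constant only if the factor spreads over $\Omega(1/\epsilon)$ directions. Each direction costs $\Omega(\epsilon^{-1/2})$ queries because of the following fact.

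\begin{proposition}\label{prop:nil}
Let $R$ be a real nilpotent matrix with $\|R\|\le1$ and rank at most $q$, and let $\gamma\in(0,1)$. Then $I-R$ has at most $8q\gamma$ singular values in $[0,\gamma]$.
\end{proposition}
\begin{remark}
This is a counting analogue of the bound of Haagerup and de la Harpe \cite{hh} on the numerical radius of a nilpotent contraction. Its proof uses the classical operator Poisson kernel.
\end{remark}

\section{Applications}
The statements below hold on the success event of the corresponding theorem.

\subsection{Application to Max-Cut}
For a graph with $e$ edges and nonnegative weights, $C$ is a quarter of the Laplacian and is PSD. Theorem~\ref{th:main} and hyperplane rounding \cite{gw} give a cut of expected weight at least $0.878(1-\epsilon)$ times the maximum, in time $\tilde O((n+e)\epsilon^{-3/2})$. Rounding takes the signs of a Gaussian combination of the columns of $V$, and these signs are unaffected by row scaling. The combination can therefore be accumulated during the last stage, without storing $V$.

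\subsection{Application to the Grothendieck Relaxation}
For a rectangular matrix $B$, let $C=\frac12\left(\begin{smallmatrix}0&B\\B^\top&0\end{smallmatrix}\right)$. Then $\sdp(C)$ is within Grothendieck's constant of $\|B\|_{\infty\to1}$, which is the basis of cut-norm approximation \cite{an}. Theorem~\ref{th:main} solves this relaxation to relative error $\epsilon$ in nearly linear time for every $B$. An additive error $\epsilon\sum_{ij}|C_{ij}|$ does not give this. For example, a Hadamard matrix of order $k$ has $\sum_{ij}|C_{ij}|=k^2$ but $\sdp(C)\le k^{3/2}$.

\subsection{Application to Community Detection}
The estimators studied in \cite{gv,ms} use a centered adjacency matrix. For a graph with $e$ edges, subtracting $2e/n^2$ from every entry gives a dense indefinite $C$. A query still takes $O(n+e)$ time, and $\Gamma(C)\le4e$. Theorem~\ref{th:general} therefore gives a solution and a certificate with gap at most $\epsilon e$ in time $\tilde O((n+e)\epsilon^{-3/2})$, whatever the degree distribution.

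\section{Conclusion}
Finding an $\epsilon$-optimal solution of the unit-diagonal SDP takes $\tilde\Theta(\epsilon^{-3/2})$ matrix-vector products in high dimension. The upper bound comes from a nearly linear time algorithm that is exactly feasible and has relative error on the Max-Cut and Grothendieck relaxations. The lower bound holds for a typical Gaussian instance. We have not optimized constants or logarithms. Whether the optimal value alone can be approximated with fewer products remains open.

\appendix[Proof of Main Results]

\subsection{Properties of the Matrix Exponential}
We use the Golden--Thompson inequality $\tr e^{P+Q}\le\tr(e^Pe^Q)$ for symmetric $P$ and $Q$, and the following approximation result.

\begin{lemma}[Theorem 4.1 in \cite{sv}]\label{lem:sv}
For $b>0$ and $\zeta\in(0,1)$, some polynomial of degree $O\big(\sqrt{\max\{b,\log(1/\zeta)\}\log(1/\zeta)}\big)$ is within $\zeta$ of $e^{-x}$ on $[0,b]$.
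\end{lemma}

Put $\ell=\frac12\log(nT)$, and let $f$ be such a polynomial for $b=T+\ell$ and $\zeta=1/(3nT^2)$. Then $f_m(x)=e^\ell f(x+\ell)$ satisfies $|f_m(x)^2-e^{-2x}|\le3\zeta e^{2\ell}=1/T$ on $[-\ell,T]$, which is (\ref{eq:poly}). If $\tau\le1$, then $T\ge\log(nT)$ and $m=O(\sqrt{T\log(nT)})$. Interpolation at Chebyshev nodes is within a factor $O(\log m)$ of the best uniform error, so it gives an explicit $f_m$ whose degree has the same order. The three-term recurrence applies $f_m(M_t)$ to a vector with $m$ queries and $O(nm)$ operations.

\subsection{Proof of Proposition \ref{prop:mean}}
\begin{proof}
Let $y^*$ be dual optimal and put $a=y^*/d$. Since $C$ is balanced, $a\ge0$ and $-\Diag(a)\preceq A\preceq\Diag(a)$. Also $y_i^*\le\sdp(C)\le\sigma$, so $a_i\le11nT$. Hence $h^\circ=a^\theta-1$ lies in $[-1,1]^n$.

For $\iota>0$ let $\Lambda=\Diag(a+\iota)$. The function $z\mapsto\Lambda^{-z/2}A\Lambda^{-z/2}$ is analytic and bounded on the strip $0\le\operatorname{Re}z\le1$. Imaginary powers of $\Lambda$ are unitary, so its norm is at most $1$ on both boundary lines. By the three-lines theorem its norm at $z=\theta$ is at most $1$, which gives $A\preceq\Lambda^\theta$. Letting $\iota\to0$ yields $A\preceq\Diag(1+h^\circ)$. Thus $d(1+h^\circ)$ is dual feasible.

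Finally, $2\theta\le1$, so by concavity
\[
1+h_i^\circ+\tfrac12(h_i^\circ)^2=\tfrac12\big(1+a_i^{2\theta}\big)\le1-\theta+\theta a_i .
\]
Multiply by $d_i$ and sum over $i$.
\end{proof}

\subsection{Proof of Theorem \ref{th:stage}}
Given the past, $\hat r_{t,i}$ is distributed as $r_{t,i}\chi_s^2/s$. The chi-square tail bounds give $\Pr[\chi^2_s/s\notin[1/2,2]]\le2e^{-s/16}$. A union bound proves the first claim of the theorem. From now on we consider the corrected run, in which
\begin{equation}\label{eq:flags}
b_{t,i}=1\ \Rightarrow\ r_{t,i}\ge6p_i,\qquad b_{t,i}=0\ \Rightarrow\ r_{t,i}\le24p_i .
\end{equation}
Write $\ip{x}{x'}_p=\sum_ip_ix_ix_i'$ and $\|x\|_p^2=\ip xx_p$. Define
\[
L_t=I-A+\Diag(h_t+6b_t),\qquad E_t=\frac1n\exp\Big(-\eta\sum_{j<t}L_j\Big),\qquad \delta_t=\sum_ib_{t,i}r_{t,i}.
\]
Then $\|L_t\|\le10$, $M_t=\frac\eta2\sum_{j<t}L_j$ and $E_t=e^{-2M_t}/n$.

A \emph{comparator} is a fixed vector $h^\circ\in[-1,1]^n$ such that $S=I-A+\Diag(h^\circ)$ is PSD. In that case $0\preceq S\preceq3I$, and we put $e_t=h_t-h^\circ\in[-3,3]^n$. Both the zero vector and the vector of Proposition~\ref{prop:mean} are comparators.

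\begin{lemma}\label{lem:step}
For every comparator and every $t$,
\[
\ip{L_t-\eta L_t^2}{F_t^2}\ge\tfrac12\ip{S}{F_t^2}+\delta_t+6\ip{p}{b_t}+\sum_i(1-b_{t,i})r_{t,i}e_{t,i}-\tfrac1{16}\|e_t\|_p^2 .
\]
\end{lemma}
\begin{proof}
Let $z=e_t+6b_t$, so that $L_t=S+\Diag(z)$. Then $L_t^2\preceq2S^2+2\Diag(z^2)\preceq6S+2\Diag(z^2)$, and therefore
\[
\ip{L_t-\eta L_t^2}{F_t^2}\ge(1-6\eta)\ip{S}{F_t^2}+\sum_ir_{t,i}(z_i-2\eta z_i^2).
\]
If $b_{t,i}=1$, then $z_i\in[3,9]$, and by (\ref{eq:flags}) the $i$-th term is at least $2r_{t,i}\ge r_{t,i}+6p_i$. If $b_{t,i}=0$, then $z_i=e_{t,i}$, and the term is at least $r_{t,i}e_{t,i}-48\eta p_ie_{t,i}^2$. It remains to note that $48\eta\le1/16$ and $6\eta\le1/2$.
\end{proof}

\begin{lemma}\label{lem:matrix}
We have $\tr E_t\le t$ for $1\le t\le T+1$, and
\[
\sum_{t=1}^T\ip{L_t-\eta L_t^2}{F_t^2}\le1/\eta+11 .
\]
\end{lemma}
\begin{proof}
Clearly $\tr E_1=1$. Suppose that $\tr E_t\le t\le T$. Then $M_t\succeq-\frac12\log(nT)I$, and also $M_t\preceq5\eta TI\preceq TI$. So (\ref{eq:poly}) applies to every eigenvalue of $M_t$ and gives $\|F_t^2-E_t\|_*\le1/T$. We now use the Golden--Thompson inequality, the bound $e^{-x}\le1-x+x^2$ for $|x|\le1$, and $\|L_t-\eta L_t^2\|\le11$:
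\begin{equation}\label{eq:gt}
\tr E_{t+1}\le\tr E_t-\eta\ip{L_t-\eta L_t^2}{E_t}\le\tr E_t-\eta\ip{L_t-\eta L_t^2}{F_t^2}+11\eta/T .
\end{equation}
With the zero comparator we have $|e_{t,i}|\le2$, so Lemma~\ref{lem:step} and (\ref{eq:flags}) give $\ip{L_t-\eta L_t^2}{F_t^2}\ge-49$. Hence $\tr E_{t+1}\le t+60\eta\le t+1$, which completes the induction. Summing (\ref{eq:gt}) over $t$ and using $\tr E_{T+1}\ge0$ proves the second claim.
\end{proof}

The next lemma adapts the logarithmic regret argument of \cite{hak}. We keep part of the strong convexity to cancel the last term of Lemma~\ref{lem:step}, and we perturb the comparator to control the row norms. Let
\[
\bar\xi=\frac1T\sum_{t=1}^T\xi_t,\qquad H=\sum_ip_i\Big(\sqrt{\bar\xi_i}-1\Big)^2 .
\]

\begin{lemma}\label{lem:vector}
For every comparator,
\[
\E\Big[\frac1T\sum_{t=1}^T\Big(\ip{1-\xi_t}{e_t}_p+\tfrac1{16}\|e_t\|_p^2\Big)+\tfrac38H\Big]\le\tfrac12\|h^\circ\|_p^2+O\Big(\frac{\log T}T\Big).
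\]
\end{lemma}
\begin{proof}
Let $\nabla_t=1-\xi_t+h_t/2$ and $N=\sum_t\frac2t\|\nabla_t\|_p^2$. Clipping is the projection onto $[-2,2]^n$ in the norm $\|\cdot\|_p$. So on every sample path, and for every $h\in[-2,2]^n$,
\[
\ip{\nabla_t}{h_t-h}_p\le\frac t8\big(\|h_t-h\|_p^2-\|h_{t+1}-h\|_p^2\big)+\frac2t\|\nabla_t\|_p^2 .
\]
The right-hand sides sum to at most $\frac18\sum_t\|h_t-h\|_p^2+N$. Since $\ip{h_t/2}{h_t-h}_p\ge\frac14(\|h_t-h\|_p^2-\|h\|_p^2)$, we obtain
\[
\frac1T\sum_t\Big(\ip{1-\xi_t}{h_t-h}_p+\tfrac18\|h_t-h\|_p^2\Big)\le\tfrac14\|h\|_p^2+\frac NT .
\]
This holds for all $h$ simultaneously. We may thus take $h=h^\circ+\Delta$ with $\Delta_i=\min\{\bar\xi_i-1,1\}\in[-1,1]$. Using $\|h_t-h\|_p^2\ge\frac12\|e_t\|_p^2-\|\Delta\|_p^2$ and $\|h\|_p^2\le2\|h^\circ\|_p^2+2\|\Delta\|_p^2$ gives
\[
\frac1T\sum_t\Big(\ip{1-\xi_t}{e_t}_p+\tfrac1{16}\|e_t\|_p^2\Big)+\ip{\bar\xi-1}{\Delta}_p-\tfrac58\|\Delta\|_p^2\le\tfrac12\|h^\circ\|_p^2+\frac NT .
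\]
For each $i$, the product $(\bar\xi_i-1)\Delta_i$ is at least $\Delta_i^2$ and at least $(\sqrt{\bar\xi_i}-1)^2$. The two terms containing $\Delta$ therefore total at least $\frac38H$.

Finally, $\nabla_{t,i}^2\le4+\xi_{t,i}^2$. Given the past and $b_t$, the entry $u_{t,i}$ is $N(0,r_{t,i})$, so $\E\xi_{t,i}^2\le3\cdot24^2$ by (\ref{eq:flags}). Hence $\E N=O(\log T)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:stage}]
\emph{Admissibility.} Let $z'=1+\tau+c_{T+1}/T$. The bound $\tr E_{T+1}\le T+1$ implies
\[
\Diag(z')-A=\tau I+\frac1T\sum_tL_t\succeq0 .
\]
So $dz'$ is dual feasible, and it is nonnegative because $C$ is balanced. It follows that $d'$ is dual feasible and $d_i'\ge\sigma/(nT)$. Since $z'\le10$, we have $\sigma'\le11\sigma$. Thus $d'$ is admissible.

\emph{Dual value.} Take the comparator of Proposition~\ref{prop:mean}, and define
\[
\mathcal R=\frac1T\sum_t\Big(\tfrac12\ip S{F_t^2}+\delta_t\Big)+\tfrac38H\ge0 .
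\]
The vector $g_{t,0}$ is independent of $F_t$, $e_t$ and $b_t$, so
\[
\E\ip{\xi_t}{e_t}_p=\E\sum_i(1-b_{t,i})r_{t,i}e_{t,i}.
\]
Average Lemma~\ref{lem:step} over $t$, bound its left side by Lemma~\ref{lem:matrix}, take expectations, and add Lemma~\ref{lem:vector}. The two terms just displayed cancel, and so do the terms in $\|e_t\|_p^2$. What remains is
\[
\E\Big[\frac1T\sum_t\ip{p}{h_t+6b_t}+\mathcal R\Big]\le\ip p{h^\circ}+\tfrac12\|h^\circ\|_p^2+O\Big(\frac{\log T}T\Big).
\]
The average on the left equals $\sigma'/\sigma-1-\tau-1/T$. Multiply by $\sigma$ and apply Proposition~\ref{prop:mean}. For a large enough $c_0$ this gives
\begin{equation}\label{eq:master}
\E[\sigma'-\sdp(C)+\sigma\mathcal R]\le\Psi ,
\end{equation}
which implies the first inequality of the theorem.

\emph{Primal value.} Let
\[
U=T^{-1/2}[u_1,\dots,u_T],\qquad V_0=T^{-1/2}[w_1,\dots,w_T],\qquad V_1=\Diag(p)^{1/2}V .
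\]
Row $i$ of $V_0$ is $\sqrt{\bar\xi_i}$ times row $i$ of $V_1$, so $\|V_1-V_0\|_F^2=H$. Moreover,
\[
\E\|V_0-U\|_F^2=\E\frac1T\sum_t\delta_t,\qquad \E\|S^{1/2}U\|_F^2=\E\frac1T\sum_t\ip S{F_t^2}.
\]
Using $S\preceq3I$, we get
\[
\E\|S^{1/2}V_1\|_F^2\le3\,\E\big[\|S^{1/2}U\|_F^2+3\|V_0-U\|_F^2+3H\big]\le24\,\E\mathcal R .
\]
On the other hand, $A=\Diag(1+h^\circ)-S$, and $d(1+h^\circ)$ is dual feasible. Therefore
\[
\ip C{VV^\top}=\sigma\ip A{V_1V_1^\top}=\sum_id_i(1+h_i^\circ)-\sigma\|S^{1/2}V_1\|_F^2\ge\sdp(C)-\sigma\|S^{1/2}V_1\|_F^2 .
\]
Hence $\E[\sdp(C)-\ip C{VV^\top}]\le24\sigma\,\E\mathcal R$. Since $\sigma'\ge\sdp(C)$, the second inequality follows from (\ref{eq:master}).
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}
\begin{proof}
Let $v$ be a unit eigenvector of $C$ whose eigenvalue has modulus $\|C\|$. With probability at least $0.98$, we have $|v^\top g|\ge0.01$ and $\|g\|\le10\sqrt n$. Condition on such a $g$. The initial vector is then admissible, and its sum satisfies $\sigma_0\le1000n^{3/2}\|C\|\le1000n^{3/2}\sdp(C)$.

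Choose $T=O(\epsilon^{-1}\log^2(n/\epsilon))$ so that $\tau\le1$ and $\kappa\le\theta\epsilon/2000$. Choose $K=O(\theta^{-1}\log(n/\epsilon))$ so that $1000n^{3/2}(1-\theta/2)^K\le\epsilon/1000$. Choose $s=O(\log(n/\epsilon))$ so that $2nTKe^{-s/16}\le0.01$.

Consider the process in which all stages are corrected, and let $\sigma_k$ be the sum of $d$ after stage $k$. Since $\kappa\le\theta/2$, in each stage
\[
\Psi\le(1-\theta/2)(\sigma-\sdp(C))+\kappa\sdp(C).
\]
Apply the first inequality of Theorem~\ref{th:stage} conditionally to stages $1,\dots,K-1$, and the second to stage $K$. This gives
\[
\E[\sigma_K-\ip C{VV^\top}]\le24\Big((1-\theta/2)^K\sigma_0+\frac{2\kappa}\theta\sdp(C)\Big)\le0.048\,\epsilon\sdp(C).
\]
The gap is nonnegative, so by Markov's inequality it exceeds $\epsilon\sdp(C)$ with probability at most $0.048$. The actual process differs from the corrected one with probability at most $0.01$. The total failure probability is below $0.1$.

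The number of queries is at most $1+KT(s+1)m$, where $m=O(\epsilon^{-1/2}\log^{3/2}(n/\epsilon))$. This is the stated bound.
\end{proof}

\subsection{Proof of Theorem \ref{th:general}}
\begin{proof}
The matrix $\hat C=\left(\begin{smallmatrix}0&C\\C&0\end{smallmatrix}\right)$ is balanced, and a product with it costs two queries. If $-\Diag(d)\preceq C\preceq\Diag(d)$, then $(d,d)$ is dual feasible for $\hat C$. Hence $\sdp(\hat C)\le2\Gamma(C)$.

Apply Theorem~\ref{th:main} to $\hat C$ with accuracy $1/2$. It returns a dual feasible $(y',y'')$ whose entries sum to at most $3\Gamma(C)$. Put $d=(y'+y'')/2$. Testing dual feasibility on the vectors $(x,\pm x)$ gives $-\Diag(d)\preceq C\preceq\Diag(d)$. Thus $C'=C+\Diag(d)$ is PSD, and $\sdp(C')\le2\sum_id_i\le3\Gamma(C)$.

Now apply Theorem~\ref{th:main} to $C'$ with accuracy $\epsilon/3$, obtaining $y$ and $V$. Then $y-d$ is dual feasible for $C$, and
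\[
\sum_i(y_i-d_i)-\ip C{VV^\top}=\sum_iy_i-\ip{C'}{VV^\top}\le\epsilon\,\Gamma(C).
\]
Both calls succeed with probability at least $0.8$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:nil}}
\begin{proof}
Let $\mathcal V$ be the sum of the ranges of $R$ and $R^\top$, so $\dim\mathcal V\le2q$. Both matrices preserve $\mathcal V$ and vanish on $\mathcal V^\perp$. All singular values of $I-R$ on $\mathcal V^\perp$ equal $1$, so we may restrict to $\mathcal V$.

Put $\rho=1-\gamma$ and $J=(I-\rho R)^{-1}$. Since $R$ is nilpotent, $\tr J=\dim\mathcal V$. Moreover,
\[
J+J^\top-I=J^\top(I-\rho^2R^\top R)J\succeq\gamma J^\top J .
\]
Taking traces gives $\gamma\|J\|_F^2\le2q$. If $I-R$ has $k$ singular values at most $\gamma$, then $I-\rho R$ has at least $k$ singular values at most $2\gamma$. Hence $\|J\|_F^2\ge k/(4\gamma^2)$, and $k\le8q\gamma$.
\end{proof}

\subsection{Proof of Theorem \ref{th:lower}}
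Throughout, $\epsilon$ is below a small absolute constant and $n\ge\epsilon^{-30}$. We use three standard facts.
\begin{itemize}
\item $\Pr[\|W\|>2+\epsilon]\le2e^{-n\epsilon^2/4}$ \cite{ds}.
\item $W$ is orthogonally similar to a symmetric tridiagonal matrix with independent entries, distributed as $N(0,2/n)$ on the diagonal and as $\chi_{n-j}/\sqrt n$ in position $(j,j+1)$ \cite{de}.
\item A polynomial $f$ of degree at most $2$ in Gaussian variables satisfies $(\E f^4)^{1/2}\le9\,\E f^2$ \cite{janson}.
\end{itemize}
The first lemma is a quantitative form of the limit $\sdp(W)/n\to2$ of Montanari and Sen \cite{ms}. It uses their idea of normalizing the rows of a matrix of top eigenvectors.

\begin{lemma}\label{lem:value}
With probability at least $0.89$, we have $\|W\|\le2+\epsilon$ and $\sdp(W)\ge(2-203\epsilon)n$.
\end{lemma}
\begin{proof}
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $W$. Put $k=\lceil1/\epsilon\rceil$ and $\ell=\lceil10k/\sqrt\epsilon\rceil$. Compare the leading $\ell\times\ell$ block of the tridiagonal model with the adjacency matrix of a path. Each of the $O(\ell)$ entries on the three diagonals differs by $O(1/n+\ell^2/n^2)$ in mean square. So with probability at least $0.99$, the two matrices are within $\epsilon/2$ in norm and $\|W\|\le2+\epsilon$. By interlacing,
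\[
\lambda_k\ge2\cos\frac{\pi k}{\ell+1}-\frac\epsilon2\ge2-\epsilon .
\]
Let $U\in\R^{n\times k}$ hold the top $k$ unit eigenvectors. Put $Z_0=U/\sqrt k$, and let $Z$ be $Z_0$ with its rows scaled to length $n^{-1/2}$. The span of $U$ is uniformly distributed, so the squared norm $\beta$ of a row of $U$ has law $\mathrm{Beta}(k/2,(n-k)/2)$. Therefore
\[
\E\|Z-Z_0\|_F^2=\E\big(1-\sqrt{n\beta/k}\big)^2\le\E(1-n\beta/k)^2\le2/k ,
\]
and $\|Z-Z_0\|_F^2\le20\epsilon$ with probability at least $0.9$. On both events $0\preceq\lambda_1I-W\preceq5I$, and so
\[
\ip{\lambda_1I-W}{ZZ^\top}\le2(\lambda_1-\lambda_k)+10\|Z-Z_0\|_F^2 .
\]
Hence $\ip W{ZZ^\top}\ge2\lambda_k-\lambda_1-200\epsilon\ge2-203\epsilon$. The matrix $nZZ^\top$ is feasible.
\end{proof}

The second lemma says that a linear image of a Gaussian matrix has nearly equal row norms only if it spreads over many directions. The bound is uniform, so the linear map may depend on the Gaussian matrix.

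\begin{lemma}\label{lem:rows}
Let $1\le q\le\epsilon^{-3/2}$, and let $G\in\R^{n\times q}$ have independent $N(0,1/n)$ entries. With probability at least $0.99$, the following holds for all $B\in\R^{q\times n}$ with $\|B\|_F\le1$ and all $Z\in\R^{n\times n}$ with rows of length $n^{-1/2}$:
\[
\|BB^\top\|_F^2\le25\big(\|Z-GB\|_F^2+\epsilon\big).
\]
\end{lemma}
\begin{proof}
Let $x_1,\dots,x_n$ be the rows of $\sqrt n\,G$. Consider the event that every monomial of degree at most $6$ in $q$ variables has its average over the $x_i$ within $\epsilon/q^6$ of its standard Gaussian mean. By Chebyshev's inequality and a union bound, this event fails with probability $O(q^{18}/(n\epsilon^2))=O(\epsilon)$. Assume that it holds.

Let $\Sigma=BB^\top$ and $\phi(x)=x^\top\Sigma x$, and note that $\tr\Sigma\le1$. Comparing row lengths gives
\[
\|Z-GB\|_F^2\ge\frac1n\sum_i\big(\sqrt{\phi(x_i)}-1\big)^2 .
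\]
For $z\ge0$, the tangent to $1/u$ at $u=25$ gives
\[
(\sqrt z-1)^2\ge\frac{(z-1)^2}{2(1+z)}\ge\psi(z):=\frac{(z-1)^2\,\big(50-(1+z)\big)}{1250}.
\]
The coefficients of the cubic $\psi$ have absolute sum less than $1$. For $j\le3$, the polynomial $\phi^j$ is a sum of $q^{2j}$ monomials with coefficients of modulus at most $1$. Hence $\frac1n\sum_i\psi(\phi(x_i))\ge\E\psi(\phi)-\epsilon$, where the expectation is over a standard Gaussian argument with $\Sigma$ fixed.

Let $\nu=\E(\phi-1)^2=2\|\Sigma\|_F^2+(1-\tr\Sigma)^2$. Since $\E\phi^2\le3$, the Cauchy--Schwarz inequality and the fourth moment bound give
\[
\E\big[(\phi-1)^2(1+\phi)\big]\le9\nu(1+\sqrt3)\le25\nu .
\]
Thus $\E\psi(\phi)\ge\nu/50\ge\|\Sigma\|_F^2/25$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Let $c\le1$ and $q=\lfloor c\epsilon^{-3/2}\rfloor$, with $\epsilon_0$ small enough that $q\ge1$. The constants in $O(\cdot)$ and $\Omega(\cdot)$ below do not depend on $c$. By conditioning on its random seed, we may assume that the algorithm is deterministic. We may also assume that its output $X$ is always feasible. Queries to $C$ and to $W$ are equivalent. After orthogonalizing and padding, the algorithm makes exactly $q$ orthonormal queries $v_1,\dots,v_q$ to $W$.

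\emph{Step 1: the transcript.} We use the usual conditioning argument for adaptive queries to a Gaussian matrix, as in \cite{ser}. Let $P_t$ be the projector onto the span of $v_1,\dots,v_t$, and define
\[
W_t=(I-P_t)W(I-P_t),\qquad \alpha_t=v_t^\top Wv_t,\qquad \tilde g_t=(I-P_t)Wv_t .
\]
Then $W_0=W$ and
\begin{equation}\label{eq:peel}
W_{t-1}=\alpha_tv_tv_t^\top+\tilde g_tv_t^\top+v_t\tilde g_t^\top+W_t .
\end{equation}
We claim that, given the first $t$ answers, $W_t$ is a GOE matrix on the range of $I-P_t$, with the same entry variances as $W$. Suppose that this holds for $t-1$. The vector $v_t$ is determined by the first $t-1$ answers. By rotation invariance, $\alpha_t\sim N(0,2/n)$, $\tilde g_t\sim N(0,(I-P_t)/n)$ and $W_t$ are conditionally independent, and $W_t$ is GOE on the smaller space. The $t$-th answer reveals only $\alpha_t$ and $\tilde g_t$, because $P_{t-1}Wv_t$ is already known. This proves the claim.

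Let $g_t=\tilde g_t+P_tg_t'$, where the $g_t'\sim N(0,I/n)$ are independent of everything else. Given the past, $g_t\sim N(0,I/n)$. So $G=[g_1,\dots,g_q]$ has independent $N(0,1/n)$ entries. Put
\[
\tilde G=[\tilde g_1,\dots,\tilde g_q],\qquad Q=[v_1,\dots,v_q],\qquad Y=X/n,\qquad Z=Y^{1/2}.
\]
Then $\tr Y=1$, and the rows of $Z$ have length $n^{-1/2}$. We have $\E\|G^\top G-I\|_F^2\le2q^2/n$ and $\E\|G-\tilde G\|_F^2\le q^2/n$. Given all answers, $\ip{W_q}Y$ is a centered Gaussian of variance at most $2\|Y\|_F^2/n\le2/n$. So with probability at least $0.99$,
\begin{equation}\label{eq:good}
\|G\|\le1+\epsilon,\qquad\|G-\tilde G\|\le\epsilon,\qquad\max_t|\alpha_t|\le\epsilon,\qquad|\ip{W_q}Y|\le\epsilon .
\end{equation}
With probability at least $0.87$, (\ref{eq:good}) holds together with the events of Lemmas~\ref{lem:value} and~\ref{lem:rows}. We show that the algorithm fails whenever they all hold. Suppose that it succeeds instead. Since $\sdp(C)=\sdp(W)+3n\le6n$, we then have $\ip WY\ge2-209\epsilon$.

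\emph{Step 2: a nilpotent contraction nearly fixes $Z$.} Let $R=\tilde GQ^\top/(1+2\epsilon)$. It has rank at most $q$, and $\|R\|\le1$ by (\ref{eq:good}). Since $v_j^\top\tilde g_t=0$ for $j\le t$, the matrix $Q^\top\tilde G$ is strictly triangular. Hence $R$ is nilpotent. Summing (\ref{eq:peel}) over $t$ and using (\ref{eq:good}) gives $\ip WY\le2(1+2\epsilon)\tr(RY)+2\epsilon$. Thus $\tr(RY)\ge1-108\epsilon$, and
\begin{equation}\label{eq:fixed}
\|(I-R)Z\|_F^2\le2-2\tr(RY)\le216\epsilon .
\end{equation}

\emph{Step 3: the solution spreads over many directions.} Let $B=Q^\top Z$, so that $\|B\|_F\le1$. By (\ref{eq:good}), $\|RZ-GB\|_F\le3\epsilon$. Together with (\ref{eq:fixed}), this gives $\|Z-GB\|_F=O(\sqrt\epsilon)$. Lemma~\ref{lem:rows} then yields $\|BB^\top\|_F=O(\sqrt\epsilon)$, and therefore
\begin{equation}\label{eq:spread}
\|Y\|_F\le\|G\|^2\|BB^\top\|_F+\|Z-GB\|_F\big(\|Z\|+\|GB\|\big)=O(\sqrt\epsilon).
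\end{equation}

\emph{Step 4: counting.} Let $\gamma=\sqrt{432\epsilon}<1$. Let $\Pi$ be the spectral projector of $(I-R)^\top(I-R)$ for the interval $[0,\gamma^2]$, and let $k$ be its rank. By (\ref{eq:fixed}), $\gamma^2\ip{I-\Pi}Y\le216\epsilon$, so
\[
\tfrac12\le\ip\Pi Y\le\sqrt k\,\|Y\|_F .
\]
With (\ref{eq:spread}) this gives $k=\Omega(1/\epsilon)$. Proposition~\ref{prop:nil} now implies $q\ge k/(8\gamma)=\Omega(\epsilon^{-3/2})$, a contradiction if $c$ is small enough. The success probability is therefore at most $0.13<1/4$.

Finally, $C$ is PSD with probability at least $0.99$. An algorithm that succeeds with probability $2/3$ on every PSD input would succeed on $C$ with probability above $1/4$, which proves the last claim.
\end{proof}

\begin{thebibliography}{99}
\bibitem{gw} M. X. Goemans and D. P. Williamson, ``Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming,'' \emph{J. ACM}, vol.~42, 1995.
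\bibitem{nesterov} Y. Nesterov, ``Semidefinite relaxation and nonconvex quadratic optimization,'' \emph{Optim. Methods Softw.}, vol.~9, 1998.
\bibitem{an} N. Alon and A. Naor, ``Approximating the cut-norm via Grothendieck's inequality,'' \emph{SIAM J. Comput.}, vol.~35, 2006.
\bibitem{cw} M. Charikar and A. Wirth, ``Maximizing quadratic programs: Extending Grothendieck's inequality,'' in \emph{FOCS}, 2004.
\bibitem{gv} O. Gu\'edon and R. Vershynin, ``Community detection in sparse networks via Grothendieck's inequality,'' \emph{Probab. Theory Related Fields}, vol.~165, 2016.
\bibitem{ms} A. Montanari and S. Sen, ``Semidefinite programs on sparse random graphs and their application to community detection,'' in \emph{STOC}, 2016.
\bibitem{mmmo} S. Mei, T. Misiakiewicz, A. Montanari, and R. I. Oliveira, ``Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality,'' in \emph{COLT}, 2017.
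\bibitem{kl} P. Klein and H.-I. Lu, ``Efficient approximation algorithms for semidefinite programs arising from MAX CUT and COLORING,'' in \emph{STOC}, 1996.
\bibitem{ahk} S. Arora, E. Hazan, and S. Kale, ``Fast algorithms for approximate semidefinite programming using the multiplicative weights update method,'' in \emph{FOCS}, 2005.
\bibitem{ak} S. Arora and S. Kale, ``A combinatorial, primal-dual approach to semidefinite programs,'' in \emph{STOC}, 2007.
\bibitem{lp} Y. T. Lee and S. Padmanabhan, ``An $\tilde O(m/\epsilon^{3.5})$-cost algorithm for semidefinite programs with diagonal constraints,'' in \emph{COLT}, 2020.
\bibitem{jt} A. Jambulapati and K. Tian, ``Revisiting area convexity: Faster box-simplex games and spectrahedral generalizations,'' in \emph{NeurIPS}, 2023.
\bibitem{cdst} Y. Carmon, J. C. Duchi, A. Sidford, and K. Tian, ``A rank-1 sketch for matrix multiplicative weights,'' in \emph{COLT}, 2019.
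\bibitem{kos} I. Karmarkar, L. O'Carroll, and A. Sidford, ``Solving matrix games with near-optimal matvec complexity,'' arXiv:2601.02347, 2026.
\bibitem{zhang} H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin, ``Matrix-vector complexity of low-rank approximation,'' arXiv:2609.35840, 2026.
\bibitem{rock} R. T. Rockafellar, ``Augmented Lagrangians and applications of the proximal point algorithm in convex programming,'' \emph{Math. Oper. Res.}, vol.~1, 1976.
\bibitem{trw} K. Tsuda, G. R\"atsch, and M. K. Warmuth, ``Matrix exponentiated gradient updates for on-line learning and Bregman projection,'' \emph{J. Mach. Learn. Res.}, vol.~6, 2005.
\bibitem{hak} E. Hazan, A. Agarwal, and S. Kale, ``Logarithmic regret algorithms for online convex optimization,'' \emph{Mach. Learn.}, vol.~69, 2007.
\bibitem{lindsey} M. Lindsey, ``Fast randomized entropically regularized semidefinite programming,'' arXiv preprint, 2023.
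\bibitem{alo} Z. Allen-Zhu, Y. T. Lee, and L. Orecchia, ``Using optimization to obtain a width-independent, parallel, simpler, and faster positive SDP solver,'' in \emph{SODA}, 2016.
\bibitem{bm} S. Burer and R. D. C. Monteiro, ``A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization,'' \emph{Math. Program.}, vol.~95, 2003.
\bibitem{bov} J. Bri\"et, F. M. de Oliveira Filho, and F. Vallentin, ``The positive semidefinite Grothendieck problem with rank constraint,'' in \emph{ICALP}, 2010.
\bibitem{ser} M. Simchowitz, A. El Alaoui, and B. Recht, ``Tight query complexity lower bounds for PCA via finite sample deformed Wigner law,'' in \emph{STOC}, 2018.
\bibitem{hh} U. Haagerup and P. de la Harpe, ``The numerical radius of a nilpotent operator on a Hilbert space,'' \emph{Proc. Amer. Math. Soc.}, vol.~115, 1992.
\bibitem{sv} S. Sachdeva and N. K. Vishnoi, ``Faster algorithms via approximation theory,'' \emph{Found. Trends Theor. Comput. Sci.}, vol.~9, 2014.
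\bibitem{ds} K. R. Davidson and S. J. Szarek, ``Local operator theory, random matrices and Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
\bibitem{de} I. Dumitriu and A. Edelman, ``Matrix models for beta ensembles,'' \emph{J. Math. Phys.}, vol.~43, 2002.
\bibitem{janson} S. Janson, \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\end{thebibliography}

\end{document}
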